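# The relaxation time of analytic posterior distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the relaxation time $\tau_n$ of the over-damped Langevin diffusion for a Bayesian posterior depends on the number $n$ of observations. The model is real-analytic on a compact convex parameter set of fixed dimension, and it may be non-log-concave, non-identifiable or misspecified. We prove that
$$\log\tau_n=nE+\sum_{j=1}^{J}c_j\,n^{\gamma_j}+(a+o_{\mathbb P}(1))\log n,$$
where $E$ is the energy barrier of the population risk, the $\gamma_j\in(0,1/2]$ are rational, and $J,c_j,\gamma_j,a$ are functions of one Gaussian field. In a well-specified model satisfying a Kurdyka–Łojasiewicz (KL) inequality, only the last term survives and $a$ is deterministic. Without this inequality, the sampling noise alone can create metastability: $\log\tau_n$ can be of order $n^{1/4}$ in a regular model whose population risk has a single local minimum. The exponent $a$ can also have a law with a continuous part.

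## 1 Langevin dynamics for analytic posteriors and main results

### 1.1 Introduction

**Motivations.** A posterior built on $n$ observations is a Gibbs measure at temperature $1/n$. Most guarantees for Langevin Monte Carlo and its stochastic-gradient versions involve its spectral gap, so they describe large datasets only if this gap is known as a function of $n$. The difficulty is stressed in [RRT].

Crespo Navas, Gadat and Gendre [CGG] bound the gap of a log-concave posterior from below, for each sample and on average, under a curvature condition of KL type. They propose KL inequalities as the description of the regime lying between strong convexity and metastability.

We ask for the actual order of this random gap, without convexity, and for the list of regimes that can occur. Deterministic low-temperature theory does not answer the question, because the potential contains a random term of size $\sqrt n$.

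**State of the art.** For a fixed potential, [HKS] gives the gap up to polynomial factors. The Arrhenius law for subanalytic potentials is in [LNV]. Prefactors are known for Morse functions [BGK], for some degenerate saddles [BG], and for singular analytic wells joined by a Morse saddle [WZ]. The Polyak–Łojasiewicz case is treated in [CS], and the dynamics along an analytic zero set in [La].

For posteriors, mixing bounds are available under asymptotic normality [BC] and near a constrained mode [WCC]. Under a quantitative Morse condition, the empirical landscape resembles the population one [MBM]. For singular analytic models, Watanabe [Wa] obtains the asymptotics of the normalizing constant. Our result is a dynamical counterpart of that theory.

Subsections 1.2 and 1.3 introduce the diffusion and the quantities of interest. The assumptions are in Subsection 1.4 and the results in Subsection 1.5.

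### 1.2 Continuous time evolution

Let $\Theta\subset\mathbb R^d$ be compact and convex, with non-empty interior, and defined by finitely many polynomial inequalities. Let $(p_\theta)_{\theta\in\Theta}$ be positive densities, and let $X,X_1,X_2,\dots$ be i.i.d. with a law that need not belong to the model. Fix $\theta_0\in\Theta$ and set
$$\ell(x,\theta)=\log\frac{p_{\theta_0}(x)}{p_\theta(x)},\qquad W_n(\theta)=\sum_{i=1}^n\ell(X_i,\theta),\qquad U(\theta)=\mathbb E\,\ell(X,\theta).$$
For a smooth positive prior $\pi_0$, the posterior $\mu_n\propto\pi_0e^{-W_n}$ is the invariant law of
$$d\theta_t=-\nabla(W_n-\log\pi_0)(\theta_t)\,dt+\sqrt2\,dB_t,$$
reflected at $\partial\Theta$.

### 1.3 Relaxation time and energy barrier

For a continuous $W$ on $\Theta$, let $\mu_W\propto e^{-W}$. We denote by $\tau(W)\le\tau^{LS}(W)$ the best constants such that, for all Lipschitz $f$,
$$\mathrm{Var}_{\mu_W}f\le\tau(W)\int|\nabla f|^2d\mu_W,\qquad \mathrm{Ent}_{\mu_W}f^2\le2\tau^{LS}(W)\int|\nabla f|^2d\mu_W .$$
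The constants of $\mu_n$ are $\tau_n$ and $\tau_n^{LS}$. Thus $1/\tau_n$ is the gap called $C_P(\mu_n)$ in [CGG], and the relative entropy of the diffusion decays at rate $2/\tau_n^{LS}$.

Let $H(x,y)$ be the least $t$ such that $x$ and $y$ lie in the same component of $\{W\le t\}$. The energy barrier is
$$\mathcal B(W)=\max_{x,y}\,[H(x,y)-W(x)-W(y)]+\min W=\max_x\,[H(x,x_*)-W(x)],$$
where $x_*$ is any minimizer. The two expressions agree because $H(x,y)\le\max(H(x,x_*),H(y,x_*))$.

### 1.4 Main assumptions

**Hypothesis $\mathbf H_{an}$.** The functions $\ell(x,\cdot)$ extend holomorphically to a bounded complex neighbourhood $\Omega$ of $\Theta$. Moreover, $M(x)=\sup_\Omega|\ell(x,\cdot)|$ satisfies $\mathbb Ee^{cM(X)^2}<\infty$ for some $c>0$.

This covers positive analytic models with finitely many outcomes. It also covers neural networks with analytic activations and bounded inputs, for classification or for regression with Gaussian noise of known variance.

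Let $G$ be the centred Gaussian field with the covariance of $\ell(X,\cdot)$. Since $\ell(X,\cdot)$ is a square-integrable element of the Hilbert space of $L^2$ holomorphic functions on $\Omega$, the field $G$ is almost surely analytic near $\Theta$.

The next hypothesis is used only for Theorem 1.2.

**Hypothesis $\mathbf H_{KL}$.** The observations have density $p_{\theta_0}$, and for some $c,\vartheta>0$,
$$\sup_{\theta'\in\Theta}\langle\nabla U(\theta),\theta-\theta'\rangle\ge c\,U(\theta)^\vartheta\qquad(\theta\in\Theta).$$

By Łojasiewicz's inequality, this only says that every stationary point of $U$ in $\Theta$ is a global minimizer. It holds when $U$ is convex. It also allows a degenerate Fisher information and a singular set of true parameters.

### 1.5 Large-sample behaviour of the relaxation time

**Theorem 1.1.** *Assume $\mathbf H_{an}$. There exist an integer $J\ge0$, rationals $\frac12\ge\gamma_1>\dots>\gamma_J>0$, non-zero reals $c_1,\dots,c_J$ and a real $a$, all functions of $G$, with the following property. For each $n$, the sample can be coupled with $G$ so that*
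$$\log\tau_n=n\,\mathcal B(U)+\sum_{j=1}^Jc_j\,n^{\gamma_j}+(a+o_{\mathbb P}(1))\log n .$$
*Moreover, $(\log\tau_n-\mathcal B(W_n))/\log n$ converges in law to $a$. If $\mathcal B(U)=0$ and $J\ge1$, then $c_1>0$.*

There are therefore three regimes: exponential, stretched exponential and polynomial. The KL inequality selects the last one and removes the randomness of the exponent.

**Theorem 1.2.** *Assume $\mathbf H_{an}$ and $\mathbf H_{KL}$. Then $a_0=\lim\log\tau(nU)/\log n$ exists, is finite, and*
$$\tau_n=n^{a_0+o_{\mathbb P}(1)},\qquad\tau_n^{LS}=n^{a_0+o_{\mathbb P}(1)}.$$

In general the random terms of Theorem 1.1 do occur. Below, $\xi_1,\xi_2$ are independent standard Gaussian variables.

**Theorem 1.3.**

*i) Let $p$ be odd and let $q$ be an integer with $1\le q<p/2$. There is a well-specified identifiable model with $d=1$, satisfying $\mathbf H_{an}$, whose Fisher information is positive at $\theta_0$, whose risk $U$ has a single local minimum, and for which*
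$$n^{-\frac{p-2q}{2(p-q)}}\log\tau_n\ \xrightarrow{\ law\ }\ \begin{cases}c\,|\xi_2|^{p/(p-q)},&q\text{ even},\\ c\,(\xi_2)_+^{p/(p-q)},&q\text{ odd},\end{cases}\qquad c=c(p,q)>0 .$$

*ii) There is a misspecified model with $d=2$, satisfying $\mathbf H_{an}$, in which $G$ is linear in $(\xi_1,\xi_2)$ and $a=-\frac78-\frac{\xi_2}{4\xi_1}$ on the event $\{0<\xi_2<\xi_1\}$.*

The dimension is fixed throughout, and no constant is claimed to be uniform in $d$. The exponent $a$ is obtained as a limit of finite network problems, not in closed form.

Section 2 collects the tools. Section 3 derives the theorems from three propositions, which are proved in Sections 4 and 5.

## 2 Markov and geometric tools

The Holley–Stroock perturbation argument [BGL] and the definition of $\mathcal B$ give
$$|\log\tau(W)-\log\tau(W')|\le2\|W-W'\|_\infty,\qquad|\mathcal B(W)-\mathcal B(W')|\le4\|W-W'\|_\infty.\tag{1}$$
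The first bound also holds for $\tau^{LS}$. We may therefore take $\pi_0$ uniform.

For a weight $w>0$, write $\mathcal E_w(f)=\int_\Theta|\nabla f|^2w$. With $Y$ uniform on $\Theta$, define the $\mathcal C^1$ function
$$\bar f(x)=\mathbb Ef\big((1-\tfrac1n)x+\tfrac1nY\big).$$

**Lemma 2.1.** *If $\log w$ is $O(n)$-Lipschitz and $n$ is large, then*
$$\mathcal E_w(\bar f)\le C\mathcal E_w(f),\qquad\int_\Theta(f-\bar f)^2w\le Cn^{-2}\mathcal E_w(f),\qquad|\nabla\bar f(x)|^2\le\frac{Cn^d\,\mathcal E_w(f)}{w(x)}.$$
*If $w\ge\varrho$ on a compact $S\subset\Theta$, then $\bar f(S)$ has Lebesgue measure at most $n^{2d}\sqrt{\mathcal E_w(f)/\varrho}$. When $S$ is connected, this bounds the oscillation of $\bar f$ on $S$.*

*Proof.* For $y\in\Theta$ and $0\le r\le1/n$, the map $x\mapsto(1-r)x+ry$ sends $\Theta$ into itself, moves points by $O(1/n)$, and has Jacobian at least $2^{-d}$. Jensen's inequality and this change of variables give the first bound. They give the second after writing $\bar f-f$ as an integral over $r$.

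For fixed $x$, the random point defining $\bar f(x)$ has density $O(n^d)$, which gives the third bound. For the last claim, cover $S$ by $O(n^d)$ balls of radius $1/n$ centred in $S$ and use the third bound on each. ∎

"Definable" means globally subanalytic, and we refer to [V1] for the basic facts. Definability is preserved by first-order constructions and by taking connected components in families. A definable function of one variable has a Puiseux expansion at $0^+$.

Adding the exponential gives the o-minimal structure $\mathbb R_{an,\exp}$ [DM]. A bounded function of one variable that is definable in this structure has a limit at infinity. Volumes in a definable family are definable in $\mathbb R_{an,\exp}$ [CLR].

We use two results of Valette ([V1, Theorem 3.1.4 and Section 3.1], [V2, Section 4]). All objects form definable families indexed by a parameter $\mathsf p$, and the Lipschitz and comparison constants do not depend on $\mathsf p$.

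- **(V1)** If $S_{\mathsf p}\subset\mathbb R^d$ has empty interior, some bi-Lipschitz homeomorphism of $\mathbb R^d$ sends it into finitely many graphs of Lipschitz functions $\mathbb R^{d-1}\to\mathbb R$.
- **(V2)** For $\varphi_{\mathsf p}\ge0$ there is a finite partition such that, on each piece, $\varphi_{\mathsf p}(x)$ vanishes or is comparable to a finite product $c(\mathsf p)\prod_l\mathrm{dist}(x,S_{l,\mathsf p})^{\alpha_l}$ with fixed rational exponents.

## 3 Proof of the main results

### 3.1 The general expansion

The central limit theorem replaces $W_n$ by $nU+\sqrt nG$ with an error $o_{\mathbb P}(\sqrt n)$. In view of (1), we need the much smaller error $o_{\mathbb P}(\log n)$.

**Proposition 3.1.** *Under $\mathbf H_{an}$, for each $n$ the sample can be coupled with $G$ so that*
$$\sup_\Theta|W_n-nU-\sqrt n\,G|=O_{\mathbb P}\big((\log n)^{4/5}\big).$$

Once $G$ is frozen, the potential is deterministic but has two scales.

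**Proposition 3.2.** *If $U$ and $g$ are analytic near $\Theta$, the following limit exists and is finite:*
$$a(g)=\lim_{n\to\infty}\frac{\log\tau(nU+\sqrt n\,g)-\mathcal B(nU+\sqrt n\,g)}{\log n}.$$

*Proof of Theorem 1.1.* By (1) and Proposition 3.1, replacing $W_n$ by $nU+\sqrt nG$ changes both $\log\tau$ and $\mathcal B$ by $o_{\mathbb P}(\log n)$. Apply Proposition 3.2 to each realization of $G$ and set $a=a(G)$. This is measurable, as a limit of continuous functionals.

The function $\epsilon\mapsto\mathcal B(U+\epsilon G)$ is definable, and it is Lipschitz by (1). Its Puiseux expansion therefore reads
$$\mathcal B(U+\epsilon G)=\mathcal B(U)+\sum_{j=1}^Jc_j\epsilon^{q_j}+O(\epsilon^2),\qquad1\le q_1<\dots<q_J<2 .$$
Take $\epsilon=n^{-1/2}$, multiply by $n$ and set $\gamma_j=1-q_j/2$. The sign of $c_1$ follows from $\mathcal B\ge0$. ∎

### 3.2 Functional inequalities under $\mathbf H_{KL}$

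If $U\equiv0$, the posterior is the prior and there is nothing to prove. Otherwise we use the following proposition, where $v\phi=\langle v,\nabla\phi\rangle$.

**Proposition 3.3.** *Assume $\mathbf H_{an}$, $\mathbf H_{KL}$ and $U\not\equiv0$. Then $\mathcal B(U)=0$, and $\mathrm{diam}\{U\le t\}\asymp t^\rho$ as $t\to0$ for some $\rho\in[0,\frac12]$. There are a vector field $v$ and a tight sequence $(M_n)$ such that, almost everywhere on $\Theta$,*
$$vU\ge cU,\qquad|v|\le CU^\rho,\qquad|W_n-nU|+|v(W_n-nU)|\le M_n\sqrt{nU}.$$
*Moreover, $\int_\Theta v\phi\ge-C\int_\Theta\phi$ for every Lipschitz $\phi\ge0$.*

*Proof of Theorem 1.2.* The existence of $a_0$ is Proposition 3.2 with $g=0$. We work on the event that $M_n\le L$ and $W_n$ is $Ln$-Lipschitz. Its probability is close to one when $L$ is large, uniformly in $n$. Constants may depend on $L$.

Let $W$ be one of $nU/2$, $W_n$, $2nU$. Then $vW\ge c\,nU-C$ and $|v|^2\le Cn^{-2\rho}(1+nU)$. Taking $\phi=f^2e^{-W}$ gives
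$$\int f^2(vW-C)e^{-W}\le2\int|f|\,|v|\,|\nabla f|\,e^{-W}.$$
Young's inequality then yields, with $K=\{nU\le C_1\}$ and $C_1$ large,
$$\int f^2(1+nU)e^{-W}\le C\int_Kf^2+Cn^{-2\rho}\mathcal E_{e^{-W}}(f).\tag{2}$$

Let $(W,W')$ be $(nU/2,W_n)$ or $(W_n,2nU)$. In both cases $W\le W'+C$, and $W'$ is bounded on $K$. With $f_*=\mu_{W'}(f)$, we get
$$\int_K(f-f_*)^2\le C\tau(W')\,\mathcal E_{e^{-W}}(f).$$

The set $\{nU\le2\}$ contains two sets of $\mu_{W'}$-mass at least $cn^{-d}$ at distance at least $cn^{-\rho}$. A Poincaré inequality implies exponential concentration [BGL], so $n^{-\rho}\le C\sqrt{\tau(W')}\log n$. Applying (2) to $f-f_*$ now gives
$$\int(f-f_*)^2(1+nU)\,d\mu_W\le C\log^2n\;\tau(W')\int|\nabla f|^2d\mu_W.\tag{3}$$
Hence
$$c\,\tau(nU/2)/\log^2n\le\tau_n\le C\log^2n\;\tau(2nU),$$
which proves the first claim.

For the second, cut $\Theta$ into the Voronoi cells $R$ of a maximal $1/n$-separated set. They are convex, with diameter $O(1/n)$ and volume at least $cn^{-d}$, and $W_n$ has bounded oscillation on each. So $\mu_n(\cdot\mid R)$ has log-Sobolev constant $O(n^{-2})$, and $\log(1/\mu_n(R))\le C(\log n+nU)$ on $R$. Decomposing the entropy along the cells gives
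$$\mathrm{Ent}_{\mu_n}(g^2)\le Cn^{-2}\int|\nabla g|^2d\mu_n+C\int g^2(\log n+nU)\,d\mu_n .$$
Take $g=f-f_*$. Rothaus' lemma [BGL] states that $\mathrm{Ent}(f^2)\le\mathrm{Ent}(g^2)+2\mu_n(g^2)$. With (3), this gives $\tau_n^{LS}\le C\log^3n\;\tau(2nU)$. ∎

Without convexity, $a_0$ can be large. Take $p_\theta=\mathcal N(\theta_1^2-\theta_2^2-\dots-\theta_d^2,1)$ on the unit ball, with $d\ge2$ and true parameter $0$. Hypothesis $\mathbf H_{KL}$ holds by homogeneity. Let $f$ be $n^{1/4}\theta_1$ truncated to $[-1,1]$. This function is odd, $\int f^2e^{-nU}\ge cn^{-1/2}$, and $\mathcal E_{e^{-nU}}(f)\le Cn^{1/2-d/4}$. Thus $a_0\ge d/4-1$.

### 3.3 Metastability created by the data

*Proof of Theorem 1.3 i).* Let $\Theta=[-2,1]$, $\theta_0=-1$ and
$$p_\theta=\mathcal N\big((1+\theta^p)e(\theta),I_2\big),\qquad e(\theta)=\frac{(1,\theta^q)}{\sqrt{1+\theta^{2q}}}.$$
The model is identifiable, its Fisher information at $\theta_0$ is $p^2$, and $U=(1+\theta^p)^2/2$ has a single local minimum. The vector $\xi=n^{-1/2}\sum_iX_i$ is standard Gaussian. With $\epsilon=n^{-1/2}$,
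$$W_n=\tfrac n2F^2+O(|\xi|^2),\qquad F=1+\theta^p-\epsilon\langle\xi,e(\theta)\rangle .$$

Fix $\xi$. Since $F'=p\theta^{p-1}-\epsilon\,(q\xi_2\theta^{q-1}+O(|\theta|^{2q-1}))$, the function $F$ is increasing outside an interval $|\theta|\le C\epsilon^{1/(p-q)}$. It has a single zero, near $-1$. Moreover $F(0)\to1$ and, locally uniformly,
$$\epsilon^{-p/(p-q)}\big(F(\epsilon^{1/(p-q)}z)-F(0)\big)\longrightarrow P(z)=z^p-\xi_2z^q .$$
Therefore
$$\frac{\mathcal B(W_n)}{n\,\epsilon^{p/(p-q)}}\longrightarrow\sup_{z'\le z}\,[P(z')-P(z)].$$
By scaling, this supremum is the announced limit. Finally, $\log\tau_n=\mathcal B(W_n)+O_{\mathbb P}(\log n)$ by Theorem 1.1. ∎

The second example uses a ratio of critical values along two tangent curves, as do the bi-Lipschitz moduli of [HP].

*Proof of Theorem 1.3 ii).* On $\Theta=[0,3]\times[0,1]$, let $g_1=2xy^2-x^2$ and $g_2=y^4$. Give four outcomes the probabilities $\kappa e^{\pm g_1}$ and $\kappa e^{\pm g_2}$, with $\kappa$ small, and give a fifth outcome the remaining mass. Let the data be uniform on the first four, and take $\theta_0=0$. Then $U=0$ and $G=(\xi_1g_1-\xi_2g_2)/\sqrt2$.

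On the event of the theorem, $\sqrt nG=\beta V$, where
$$\beta=\xi_1\sqrt{n/2},\qquad\lambda=\xi_2/\xi_1\in(0,1),\qquad V=(1-\lambda)y^4-(x-y^2)^2 .$$
From any point of $R=\{x\le y^2\}$, the function $V$ decreases if one moves left and then up to $(0,1)$, where $V=-\lambda$. From any other point it decreases if one moves right and then down to the global minimizer $(3,0)$. These two minima communicate at height $0$, so $\mathcal B(V)=\lambda$. Also $\int_Re^{-\beta V}\asymp\beta^{-2}e^{\beta\lambda}$. It suffices to show that
$$\tau(\beta V)=e^{\beta\lambda}\beta^{-7/4-\lambda/2+o(1)}.\tag{4}$$
Write $\mathcal E=\mathcal E_{e^{-\beta V}}$. Define $y_0$ by $\beta y_0^4=\frac12\log\beta$, and let $\Delta=y_0/\log\beta$.

*Lower bound.* Let $\chi$ be the truncation to $[0,1]$ and $f=\chi((y-y_0)/\Delta)\,\chi(\sqrt\beta(y^2-x))$. This function is supported in $R$ and equals $1$ near $(0,1)$. Differentiating each factor gives
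$$\mathcal E(f)\le C\Delta^{-1}y_0^2\,\beta^{\lambda/2}+C\beta^{1/2}\int_{y_0}^1e^{-(1-\lambda)\beta y^4}dy=\beta^{\lambda/2-1/4+o(1)}.$$
Since $\mu_{\beta V}(R)\to0$, the lower bound in (4) follows.

*Upper bound.* Let $x_1$ be uniform on $[0,1/(\beta y_0^2)]$ and $y_1$ uniform on $[y_0,y_0+\Delta]$. Consider the path $(x_1,1)\to(x_1,y_1)\to(3,y_1)$. The integrals of $e^{\beta V}$ on its two segments are $O(y_0\beta^{-\lambda/2})$ and $O(\beta^{-\lambda/2})$. Cauchy–Schwarz on each segment and averaging give, for any $f$,
$$\mathbb E\big(\bar f(x_1,1)-\bar f(3,y_1)\big)^2\le C(\beta y_0^3+\Delta^{-1})\beta^{-\lambda/2}\mathcal E(f)=\beta^{1/4-\lambda/2+o(1)}\mathcal E(f).$$
The endpoints are joined to the two minima inside $\{V\le-\lambda/2\}$. By Lemma 2.1, the same bound holds for $(\bar f(0,1)-\bar f(3,0))^2$.

Lemma 2.1 applied to the descending paths also gives
$$\int_R(f-\bar f(0,1))^2e^{-\beta V}+\int_{\Theta\setminus R}(f-\bar f(3,0))^2e^{-\beta V}\le\beta^C\mathcal E(f).$$
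Combining these two estimates with the mass of $R$ proves (4). ∎

## 4 Technical results on the log-likelihood

### 4.1 Gaussian coupling

The Wasserstein bounds of [Zh, EMZ] lose the square root of the dimension. Applied to a Taylor truncation of $\ell$, they do not give the error $o(\log n)$. We prove a dimension-free bound instead. Expanding a resampled sum in Hermite polynomials is an idea taken from Bonis [Bo] (see also [Rö]). The dimension is removed by inequality (5) below.

**Lemma 4.1.** *Let $Y_1,\dots,Y_n$ be i.i.d. and centred in $\mathbb R^k$, with covariance $\Sigma$ and sum $S$. Assume that $Y_1Y_1^T\preceq B$ almost surely, for a deterministic $B$ with $\mathrm{tr}B=\kappa\le1$. If $Z$ is an independent standard Gaussian vector, then, with $C$ universal,*
$$d_{TV}\big(S+Z,\ \mathcal N(0,n\Sigma+I)\big)\le C\big(\sqrt\kappa+\kappa\sqrt{\log(1+n)}\big).$$

*Proof.* Put $A_r=I+r\Sigma$ and $m_r=Y_1^TA_r^{-1}Y_1\le\kappa$. Then
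$$-\frac d{dr}\mathrm{tr}(BA_r^{-1})=\mathbb E\big[Y_1^TA_r^{-1}BA_r^{-1}Y_1\big]\ge\mathbb Em_r^2,\qquad\text{so}\qquad\int_0^\infty\mathbb Em_r^2\,dr\le\kappa.\tag{5}$$

Fix $\phi$ with $|\phi|\le1$. For $u\in[0,1]$, let
$$c=\sqrt{1-u},\qquad A=A_{un},\qquad F=cS+A^{1/2}Z,\qquad\psi(u)=\mathbb E\phi(F).$$
We have to bound $\psi(1)-\psi(0)$. With $\phi_u(x)=\mathbb E\phi(x+A^{1/2}Z)$, differentiation gives
$$2c^2\psi'(u)=\mathbb E\big[c^2n\,\mathrm{tr}(\Sigma\nabla^2\phi_u(cS))-c\langle S,\nabla\phi_u(cS)\rangle\big].\tag{6}$$

Let $Y_i'$ be independent copies and $y_i=cA^{-1/2}(Y_i'-Y_i)$. Expand
$$e^{\langle y,Z\rangle-|y|^2/2}=\sum_{j\ge0}\frac{H_j(y)}{j!},\qquad\mathbb E_Z[H_j(y)H_l(y')]=\delta_{jl}\,j!\,\langle y,y'\rangle^j,$$
where $H_j$ is homogeneous of degree $j$ in $y$. Since $S+Y_i'-Y_i$ has the law of $S$, a Gaussian change of variables gives
$$\mathbb E\Big[\phi(F)\sum_{j\ge1}H_j(y_i)/j!\Big]=0 .$$
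Let $\bar H_2=\mathbb E[H_2(y_1)\mid Z]$. The right side of (6) equals $\sum_i\mathbb E[\phi(F)(H_1(y_i)+\bar H_2/2)]$. Hence
$$2c^2\psi'(u)=-\mathbb E\Big[\phi(F)\sum_iR_i\Big],\qquad R_i=\sum_{j\ge2}\frac{H_j(y_i)}{j!}-\frac{\bar H_2}2 .$$

Given $Z$, the $R_i$ are i.i.d. Let $y,y'$ be independent copies of $y_1$. We have
$$|y|^2\le4\kappa,\qquad\mathbb E|y|^4\le16c^4\,\mathbb Em_{un}^2,\qquad\|\mathbb Eyy^T\|\le\frac2{1+un}.$$
Orthogonality gives $\mathbb E\,\mathrm{Var}(R_1\mid Z)\le C\mathbb E|y|^4$. In $\mathbb E[R_1\mid Z]$, the term $j=2$ cancels and the term $j=3$ vanishes by symmetry. Therefore
$$\mathbb E\big(\mathbb E[R_1\mid Z]^2\big)\le C\,\mathbb E\langle y,y'\rangle^4\le C\,\mathbb E\big[|y|^4\langle y,y'\rangle^2\big]\le C\,\mathbb E|y|^6\,\|\mathbb Eyy^T\|,$$
where we used $\langle y,y'\rangle^2\le(|y|^4+|y'|^4)/2$. We obtain
$$|\psi'(u)|\le C\sqrt{n\,\mathbb Em_{un}^2}+Cn\sqrt{\frac{\kappa\,\mathbb Em_{un}^2}{1+un}} .$$
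Integrate over $u$ and apply Cauchy–Schwarz and (5). ∎

*Proof of Proposition 3.1.* Let $R=K\sqrt{\log n}$ with $K$ large, and let $\tilde\ell=\ell\,\mathbf 1_{M\le R}$. With probability tending to one, $\tilde\ell=\ell$ on the whole sample. Moreover $n\|M\mathbf 1_{M>R}\|_{L^2}\to0$.

Partition $\Theta$ into finitely many Borel sets $\Theta_l$, each contained in a polydisc of centre $z_l\in\Theta$ and radius $r/4$. Choose $r$ so that the concentric polydiscs of radius $r$ lie in $\Omega$. For $j=(l,\nu)$ with $\nu\in\mathbb N^d$, let
$$e_j(\theta)=\mathbf 1_{\Theta_l}(\theta)\,\big(2(\theta-z_l)/r\big)^\nu,\qquad b_j=2^{-|\nu|}.$$
By Cauchy's estimates, $\ell(x,\cdot)=\sum_j\ell_j(x)e_j$ on $\Theta$, with $|\ell_j|\le Mb_j$, $|e_j|\le b_j$ and $\sum_jb_j<\infty$.

Let $(G,\tilde G)$ be jointly Gaussian with the covariance of $(\ell,\tilde\ell)$. The expansion shows that $\sqrt n\,\mathbb E\sup|G-\tilde G|$ and $n\sup|U-\mathbb E\tilde\ell|$ tend to zero.

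Put $s=(\log n)^{4/5}$ and $Y=s^{-1}(\tilde\ell_j-\mathbb E\tilde\ell_j)_j$. By Cauchy–Schwarz,
$$YY^T\preceq4R^2s^{-2}\Big(\sum_jb_j\Big)\mathrm{diag}(b_j),$$
and this matrix has trace $O((\log n)^{-3/5})$. The bound of Lemma 4.1 thus tends to zero, uniformly over finite sets of coordinates. It therefore holds for the whole sequences.

By maximal coupling and gluing, we can arrange that, with probability tending to one,
$$\sum_i\big(\tilde\ell(X_i,\cdot)-\mathbb E\tilde\ell\big)-\sqrt n\,\tilde G=s\sum_j(Z_j'-Z_j)e_j,$$
where $Z$ and $Z'$ are standard Gaussian sequences. The supremum of the right side has expectation $O(s)$. ∎

### 4.2 A vector field adapted to the singularities

The factorization of $\ell$ below is Watanabe's standard form [Wa].

*Proof of Proposition 3.3.* The identity $\mathbb Ee^{-\ell}=1$ extends analytically to a connected real neighbourhood of $\Theta$. There,
$$U=\mathbb E[\ell+e^{-\ell}-1]\ge0.\tag{7}$$
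In particular $U\le C|\theta-\theta_0|^2$. The diameter of $\{U\le t\}$ is definable, so it is comparable to $t^\rho$ with $0\le\rho\le\frac12$.

*Away from the true parameters.* Let $t>0$. By $\mathbf H_{KL}$ and compactness, there is a finite sum $v_t=\sum_l\chi_l(\theta)(\theta-z_l)$ such that $v_tU\ge0$ on $\Theta$ and $v_tU>0$ on $\{U\ge t\}$. Here $z_l\in\Theta$, and the $\chi_l\ge0$ are smooth with compact support in $\{U>0\}$.

By convexity, the flow of $-v_t$ preserves $\Theta$. It decreases $U$ and maps the connected set $\Theta$ into $\{U\le t\}$ in finite time. Hence every $\{U\le t\}$ with $t>0$ is connected, and $\mathcal B(U)=0$.

Convexity also makes the outward flux of $v_t$ non-negative. The divergence theorem gives $\int v_t\phi\ge-C\int\phi$ for $\phi\ge0$.

*Near the true parameters.* Resolution of singularities (see [Wa, Chapter 2]) provides a proper analytic map $\sigma$ onto a neighbourhood of $\Theta$, which is a diffeomorphism outside null sets. In local coordinates $u$, each of the following is a monomial times a non-vanishing function: the Jacobian of $\sigma$, and the pull-backs of $U$, of $|\theta-\theta_0|^2$ and of the polynomials defining $\Theta$. In particular, $\sigma^{-1}(\Theta)$ is locally a union of orthants, up to a null set.

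In a chart centred over a zero of $U$, we have $U\circ\sigma\asymp u^{2k}$ with $k_i\ge1$ for some $i$. If the chart is small, then $u_i\partial_i(U\circ\sigma)\ge U\circ\sigma$. Let $v^0$ be the push-forward of a finite sum of fields $\chi(u)u_i\partial_i$, where the cutoffs $\chi\ge0$ have positive sum over $\sigma^{-1}(\Theta\cap\{U=0\})$.

Then $v^0U\ge0$ everywhere, and $v^0U\ge cU$ on $\{U\le t\}$ for some $t>0$. Integration by parts in $u_i$ on each orthant produces no boundary term. It gives $|\int v^0\phi|\le C\int\phi$, by the form of the Jacobian.

Set $v=v^0+v_t$. This field is bounded, which proves $|v|\le CU^\rho$ when $\rho=0$. If $\rho>0$, the monomial form of $|\sigma-\theta_0|^2$ gives $|\sigma-\theta_0|\asymp|u^\nu|$. Each coordinate of $\sigma-\theta_0$ is then divisible by $u^\nu$, so $|v|\le C|\theta-\theta_0|\le CU^\rho$.

*The random part.* The map $u\mapsto\ell(X,\sigma(u))$ is analytic with values in $L^2$. Suppose it vanished along $\{u_i=0\}$ to an order $j<k_i$. Then (7) and Fatou's lemma would give $\liminf U\circ\sigma/u_i^{2j}>0$ at a generic point of that hyperplane, which is false. Hence $\ell(X,\sigma(u))=u^kL(X,u)$, with $L$ analytic in $L^2$, and
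$$(W_n-nU)\circ\sigma=\sqrt n\,u^k\zeta_n(u),\qquad\zeta_n=n^{-1/2}\sum_i\big(L(X_i,\cdot)-\mathbb EL\big).$$
Bounding the power series term by term gives $\mathbb E\|\zeta_n\|_{\mathcal C^1}\le C$ on a small chart. This proves the last estimate near $\{U=0\}$. Elsewhere it follows from $\|W_n-nU\|_{\mathcal C^1}=O_{\mathbb P}(\sqrt n)$, which is obtained in the same way. ∎

## 5 Relaxation of two-scale potentials

This section proves Proposition 3.2. We treat $n$ as a large real variable. Let $W$ be $nU+\sqrt ng$ minus its minimum, which is attained at some $x_*$. The function $W$ is $O(n)$-Lipschitz and definable in $(n,x)$. Put $b=\mathcal B(W)$ and $K_t=\{W\le t\}$. Note that $|K_1|\ge cn^{-d}$.

### 5.1 Reduction to a window of energies

Let $t_0$ be the least maximizer of $e^{-t}|K_t|$ on $[1,\infty)$. Then $t_0\le(d+1)\log n$ and
$$\int e^{-W}=\int_0^\infty e^{-t}|K_t|\,dt\le C\log n\;e^{-t_0}|K_{t_0}|.$$
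So the uniform law $\nu$ on $K_{t_0}$ satisfies $\nu\le C\log n\;\mu_W$. For $t\ge0$, define
$$Q_t(f)=\int_{K_t}\!\int(f(x)-f(y))^2\,\nu(dy)\,dx,\qquad Q(f)=\int_0^\infty e^{-t}Q_t(f)\,dt .$$
Since $Q(f)=\iint(f(x)-f(y))^2e^{-W(x)}\nu(dy)\,dx$, we have
$$\tau(W)\le\sup_f\frac{Q(f)}{\mathcal E_{e^{-W}}(f)}\le C\log n\;\tau(W).\tag{8}$$

Let $A=6d+3$ and $\varpi=e^{t+b-W}$. We introduce three weights $w^-\le w\le w^+$, depending on $t$:
$$w^-=\min(\varpi,n^A,n^A\varpi^2),\qquad w=\min\big(\max(\varpi,n^{-A}),n^A\big),\qquad w^+=\max(\varpi,n^{-A}).$$
Let $P=\sup_{t,f}Q_t(f)/\mathcal E_w(f)$. Define $P^-\ge P\ge P^+$ in the same way from $w^-$ and $w^+$.

**Lemma 5.1.** *We have $c\,(n^{-2}e^{-b}+n^{-2d-2})\le P\le Cn^{6d}$, and*
$$\log\tau(W)=b+\log P+O(\log\log n).$$

*Proof.* *Lower bounds.* A bump function supported in a ball of radius $c/n$ inside $K_1$ gives $P^+\ge cn^{-2}e^{-b}$.

If $b\ge3$, take $x_0$ with $H(x_0,x_*)=W(x_0)+b$, and let $t=W(x_0)+1$. The function $H(x_0,\cdot)$ is $O(n)$-Lipschitz, and it is locally constant where it exceeds $W$. Let $f$ be $H(x_0,\cdot)-W(x_0)-b+2$, truncated to $[0,1]$.

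Then $w^+\le e^3$ where $\nabla f\ne0$, so $\mathcal E_{w^+}(f)\le Cn^2$. Also $f=0$ within distance $c/n$ of $x_0$ and $f=1$ within distance $c/n$ of $x_*$, so $Q_t(f)\ge cn^{-2d}$. Thus $P^+\ge cn^{-2d-2}$, whatever the value of $b$.

*Comparison of the weights.* Fix $t$ and $f$ with $\mathcal E_{w^-}(f)\le1$. We have $w^-\ge\min(e^b,n^A)$ on $K_t$ and $w^-\ge\min(e^{t+b-t_0},n^A)$ on $K_{t_0}$. Also $|K_t|/|K_{t_0}|\le C\min(e^{t-t_0},n^d)$. Lemma 2.1 therefore gives
$$Q_t(f-\bar f)\le Cn^{-2}\big(e^{-b}+n^{d-A}\big).\tag{9}$$

Let $\Gamma$ be the component of $x_*$ in $K_{\max(t,t_0)+b}$. It contains $K_t\cup K_{t_0}$, and $\varpi\ge n^{-d-1}$ on it. By Lemma 2.1, the interval $\bar f(\Gamma)$ has length at most $n^{3d}$. With (9), this gives $P^-\le Cn^{6d}$. For $S=\{\varpi\ge n^A\}$, the same lemma gives $|\bar f(S)|\le n^{2d-A/2}$.

Let $\psi$ be the primitive of $\mathbf 1_{\bar f(\Gamma)\setminus\bar f(S)}$ that vanishes at $\bar f(x_*)$, and set
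$$\tilde f=\min(1,n^A\varpi)\;\psi(\bar f).$$
We bound its energy in three regions.

- On $S$, the gradient of $\tilde f$ vanishes almost everywhere.
- Where $n^{-A}\le\varpi\le n^A$, we have $w^+=w^-$ and $|\nabla\tilde f|\le|\nabla\bar f|$.
- Where $\varpi<n^{-A}$, we have $w^+|\nabla\tilde f|^2\le2w^-|\nabla\bar f|^2+Cn^{2+6d-A}$.

Hence $\mathcal E_{w^+}(\tilde f)\le C$. On $\Gamma$, the function $\bar f-\tilde f$ is within $n^{2d-A/2}$ of a constant, so $Q_t(\bar f-\tilde f)\le Cn^{-2d-3}$. With (9) and the lower bounds on $P^+$, we get $P^-\le CP^+$.

*Conclusion.* Pointwise, $\int_0^\infty e^{-t}w^-dt\le(2A\log n+2)e^{b-W}$. Hence
$$Q(f)\le C\log n\;e^bP^-\,\mathcal E_{e^{-W}}(f).$$
Conversely, $Q(f)\ge e^{-t}Q_t(f)$ and $e^{-W}\le e^{-t-b}w^+$. So the supremum in (8) is at least $e^bP^+$. ∎

### 5.2 Box coordinates

We now build coordinates in which the Euclidean metric is diagonal, up to constants that do not depend on the parameters. The construction follows that of Valette's metric triangulations [V1, Chapter 3]. Property (V1) was applied to Poincaré inequalities in [VV].

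For $\Lambda\ge1$, call $u,u'\in\mathbb R^d$ *$\Lambda$-close* if the following holds for each $i$. Either $u_i=u_i'$, or both lie in an interval $(l,l+1)$ with $l\in\mathbb Z$, and their distances to each endpoint agree within a factor $\Lambda$.

**Lemma 5.2.** *Consider a fixed ball and finitely many definable families of functions $\varphi\ge0$ on $\mathbb R^d$. There are a box $\Pi=\prod_i[0,N_i]$ with integer sides, and definable families of maps $h:\Pi\to\mathbb R^d$ and $\omega_i:\Pi\to[0,C]$, such that the following holds uniformly in the parameter.*

1. *The map $h$ is $C$-Lipschitz and its image contains the ball. Along every line in direction $i$, $|\partial_ih|\le C\omega_i$. The function $\omega_i$ depends only on $\lfloor u_i\rfloor$ and on $u_1,\dots,u_{i-1}$, and it is $C$-Lipschitz in the latter.*
2. *If $F$ is Lipschitz and $|\partial_iF|\le L\omega_i$ along every line in direction $i$, for each $i$, then $F=f\circ h$ with $f$ $CL$-Lipschitz.*
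3. *Let $\omega=\prod_i\omega_i$. On the set of points with non-integer coordinates and $\omega>0$, the map $h$ is injective, and $|Dh\,z|\asymp\sum_i\omega_i|z_i|$ almost everywhere. In particular its Jacobian is comparable to $\omega$. The rest of $\Pi$ has a null image.*
4. *At $\Lambda$-close points, the values of each $\varphi\circ h$ and of each $\omega_i$ agree within a factor $C\Lambda^C$.*

*Proof.* We argue by induction on $d$, the case $d=0$ being trivial.

Every definable set is a Boolean combination of closed ones, uniformly in families. By (V2), it is therefore enough to treat $\varphi=\mathrm{dist}(\cdot,S)$ with $S$ closed. It is even enough to treat $\partial S$. Indeed, property 4 for $\partial S$ implies that the image of the segment between two close points either lies in $\partial S$ or avoids it.

So we may assume that the sets $S$ have empty interior. Make the bi-Lipschitz change of variables of (V1), normalized to fix the origin. The sets now lie in the graphs of Lipschitz functions $\eta_1\le\dots\le\eta_{N-1}$, and the ball lies in a fixed cube $[-R,R]^d$. Let $\hat\eta_l$ be $\eta_l$ truncated to $[-R,R]$, with $\hat\eta_0=-R$ and $\hat\eta_N=R$.

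Let $S_l$ be the part of $S$ in the graph of $\eta_l$, and $S_l'$ its projection on $\mathbb R^{d-1}$. For $|y|\le R$,
$$\mathrm{dist}((x',y),S_l)\asymp|y-\hat\eta_l(x')|+\Big[|\hat\eta_l-\eta_l|(x')+\mathrm{dist}(x',S_l')\Big].\tag{10}$$
Apply the induction hypothesis, on a ball containing $[-R,R]^{d-1}$, to the bracketed functions and to the widths $\hat\eta_{l+1}-\hat\eta_l$. This gives $h'$ and $\omega_1,\dots,\omega_{d-1}$. For $0\le r\le1$ and $x'=h'(u')$, set
$$h(u',l+r)=\big(x',\,(1-r)\hat\eta_l(x')+r\hat\eta_{l+1}(x')\big),\qquad\omega_d=(\hat\eta_{l+1}-\hat\eta_l)(x').$$

The last coordinate $y$ of $h$ is monotone in $u_d$ and satisfies $dy=\omega_d\,du_d+O(|dx'|)$. This gives properties 1 and 3, the null image following from the area formula.

The quantity $|y-\hat\eta_l|$ is a sum of widths, one of them multiplied by $r$ or $1-r$. With (10), this gives property 4.

For property 2, join $(u',u_d)$ to $(z',z_d)$ through $(z',u_d)$. By induction, the first step changes $F$ by at most $CL|h'(u')-h'(z')|$. The second changes it by at most
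$$L\,|y(z',u_d)-y(z',z_d)|\le CL\,|h(u)-h(z)|.$$
Undoing the change of variables preserves all four properties. ∎

### 5.3 Comparison with a finite network

Fix integers $k,m\ge1$. Apply Lemma 5.2, on a ball containing $\Theta$, to the indicators of
$$\Theta,\qquad K_t,\qquad K_{t_0},\qquad K_{t+b+js/k}\quad(|j|\le k).$$
Here $(n,t,t_0,s)$ are first regarded as free parameters. We then give $t_0$ its value and put $s=A\log n$. Close points have images in the same sets of this list, so the values of $w\circ h$ at close points of $h^{-1}(\Theta)$ agree within a factor $n^{A/k}$.

Let $\epsilon=n^{-3A}$ and $\Lambda=\epsilon^{-1/m}$. We write $x\lessapprox y$ if $x\le C_{k,m}n^\delta y$ for large $n$, uniformly in $t$, with $\delta\le C/k+C_k/m$. Choosing first $k$ and then $m$ makes $\delta$ as small as we wish.

On each axis, mark in every interval $(l,l+1)$ the points $l+\Lambda^{-j}/2$ and $l+1-\Lambda^{-j}/2$, for $0\le j\le m$. Their product is a grid whose size does not depend on $n$.

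An interval, edge or box of the grid is *regular* if no coordinate takes an integer value on it. Points of a regular box are $\Lambda$-close. The part of $\Pi$ outside the regular boxes has an image of volume $O(\epsilon)$.

For a vertex $z$, define
$$V(z)=\omega(z)\prod_i\mathrm{dist}(z_i,\mathbb Z),\qquad\mathfrak m(z)=\begin{cases}\max(V(z),n^{-d})\,w(h(z)),&h(z)\in\Theta,\\ n^{-d-A},&\text{otherwise.}\end{cases}$$
In the sense of $\lessapprox$, $V(z)$ is comparable to the volume of the image of any regular box with corner $z$. We always have $\mathfrak m\ge n^{-d-A}$.

A regular edge $e=[z,z']$ in direction $i$, with $z_i<z_i'$, has length $|e|=\omega_i(z)|z_i-z_i'|$ and cost
$$c(e)=|e|\,\mathfrak m(z)^{-1/2}\,\mathbf 1_{|e|>\sqrt\epsilon}.$$
The other edges have cost zero. Let $D$ be the resulting shortest-path pseudo-distance, and set
$$\Psi_t=|K_{t_0}|^{-1}\max\big\{V(z)V(z')D(z,z')^2:\ h(z)\in K_t,\ h(z')\in K_{t_0}\big\},\qquad\Psi=\sup_t\Psi_t+n^{-2}e^{-b}.$$
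An empty maximum is zero.

**Lemma 5.3.** *We have $\Psi\lessapprox P\lessapprox\Psi$.*

*Proof.* *Lower bound on $P$.* Let $z,z'$ attain $\Psi_t>0$. Let $F$ be the multilinear interpolation of $D(z,\cdot)$ on the grid, extended to $\Pi$ as a constant across the boundary strips.

In a grid box, $\partial_iF$ is an average of difference quotients along the edges in direction $i$. Only regular edges with $|e|>\sqrt\epsilon$ contribute. For such an edge and any point $u$ of the box, properties 1 and 4 give $\omega_i|_e\lessapprox\omega_i(u)+\epsilon$. Since $\omega_i|_e>\sqrt\epsilon$, the term $\epsilon$ can be absorbed. Therefore
$$|\partial_iF|\lessapprox\omega_i\max_{\text{corners}}\mathfrak m^{-1/2},$$
and the same argument applies in the boundary strips.

By property 2, $F=f\circ h$ with $\mathrm{Lip}(f)^2\lessapprox n^{d+A}$. By property 3, each regular box contributes $\lessapprox1$ to $\mathcal E_w(f)$. The rest contributes $\lessapprox\epsilon n^{d+2A}\le1$. So $\mathcal E_w(f)\lessapprox1$.

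Take regular boxes $R\ni z$ and $R'\ni z'$. Their images lie in $K_t$ and $K_{t_0}$. The function $F(u)-F(u')$ is multilinear on $R\times R'$, so its mean square is at least $c\,D(z,z')^2$. Thus $\Psi_t\lessapprox Q_t(f)$. With Lemma 5.1, this gives $\Psi\lessapprox P$.

*Upper bound on $P$.* Let $\mathcal E_w(f)\le1$ and $F=\bar f\circ\mathrm{proj}_\Theta\circ h$. Lemma 2.1 gives $\mathrm{Lip}(\bar f)^2\le Cn^{d+A}$.

To each marked point $r$ of axis $i$, attach a variable $\zeta_i(r)$ that is uniform on the union of the regular intervals with endpoint $r$. Take these variables independent, and put $\zeta(z)=(\zeta_i(z_i))_i$.

For a regular edge $e=[z,z']$ in direction $i$, the points $\zeta(z)$ and $\zeta(z')$ differ only in coordinate $i$. They lie in a box $\tilde R$, the union of their supports, whose points are $\Lambda^4$-close to $z$. By Cauchy–Schwarz along direction $i$,
$$\mathbb E\big(F(\zeta(z))-F(\zeta(z'))\big)^2\lessapprox|z_i-z_i'|^2\,\frac1{|\tilde R|}\int_{\tilde R}(\partial_iF)^2\lessapprox\frac{|e|^2}{\mathfrak m(z)}.$$
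To check the last step, suppose that $h(z)\in\Theta$. The mean of $|\nabla\bar f|^2\circ h$ on $\tilde R$ is $\lessapprox1/(Vw)$, by a change of variables. It is also $\lessapprox n^d/w$, by Lemma 2.1. If $h(z)\notin\Theta$, the Lipschitz bound suffices.

For a non-regular edge, $|\zeta(z)-\zeta(z')|\le\Lambda\epsilon$. Summing $L^2$ norms along a shortest path gives, for all vertices,
$$\mathbb E\big(F(\zeta(z))-F(\zeta(z'))\big)^2\lessapprox D(z,z')^2+\epsilon n^{d+A}.\tag{11}$$

Given regular boxes $R$ and $R'$, choose corners $z\in R$ and $z'\in R'$ with $z_i\ne z_i'$ for every $i$. Then $\zeta(z)$ and $\zeta(z')$ are independent. Their laws dominate the uniform laws on $R$ and $R'$, in the sense of $\lessapprox$. Hence (11) bounds the mean square of $F(u)-F(u')$ on $R\times R'$.

Sum over the pairs of regular boxes, and use the Lipschitz bound on the remaining volume $O(\epsilon)$. This gives
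$$Q_t(\bar f)\lessapprox\Psi_t+\epsilon n^{2d+A}.$$
With (9), we get $P\lessapprox\Psi+n^{-2d-3}$. The last term is absorbed by the lower bound of Lemma 5.1. ∎

*Proof of Proposition 3.2.* Let $\delta>0$, and choose $k,m$ so that $|\log P-\log\Psi|\le\delta\log n$ for large $n$.

The network is a fixed finite graph. Its data, as well as $t_0$, $|K_{t_0}|$ and $b$, are definable in $\mathbb R_{an,\exp}$ as functions of $(n,t)$. Hence $\log\Psi/\log n$ is definable in $\mathbb R_{an,\exp}$. It is bounded by Lemma 5.1, so it converges.

The upper and lower limits of $\log P/\log n$ therefore differ by at most $2\delta$. Since $\delta$ is arbitrary, this ratio has a finite limit, and Lemma 5.1 concludes the proof. ∎
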